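# Ma–Trudinger–Wang curvature and the complexity of variational problems under b-convexity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Numerical methods for minimizing over b-convex functions, such as that of Carlier and Dupuis [4], rely on the condition of Figalli, Kim and McCann, which makes the admissible set convex. We show that global minimization remains tractable well beyond this condition. Fix the dimension and a smooth, efficiently computable, bi-twisted b on compact bi-convex domains. If b satisfies the strong Ma–Trudinger–Wang condition, then every integral functional whose Lagrangian obeys fixed $C^2$ bounds and is uniformly convex in the gradient can be minimized globally, with additive error $\varepsilon$, in time polynomial in $1/\varepsilon$. If b violates the weak Ma–Trudinger–Wang condition, then already the quadratic projection problem with constant weights and bounded data is NP-hard to approximate with inverse polynomial error. The borderline case between the two conditions is settled only in part.

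**Keywords:** Principal-agent problem, b-convexity constraint, Ma–Trudinger–Wang condition, global optimization, NP-hardness.

**Mathematics subject classification:** 49M25, 90C26, 90C60, 91B43.

## 1 Introduction

Incentive compatibility forces the indirect utility in a principal-agent problem to be b-convex, where b is the valuation of the agents. For bilinear b this is ordinary convexity [22], and several numerical methods are available [8], [17], [19]. For general b minimizers exist [3], but the admissible set need not be convex. Figalli, Kim and McCann [10] proved that it is convex exactly when the cross-curvature of b is nonnegative; see [20], [16] for extensions. Within that class, Carlier and Dupuis [4] wrote b-convexity as a family of convex pairwise constraints and computed projections by Dykstra's algorithm. A primal-dual method for finitely many types was proposed later in [5].

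Nonnegative cross-curvature is restrictive. It fails for $\log(1+x\cdot y)$, for $\log|x-y|$ and, at distances larger than one, for $-\sqrt{1+|x-y|^2}$. When it fails one can still enumerate menus on a grid, at a cost exponential in a power of $1/\varepsilon$, and we know of no better general guarantee in dimension two or more. This raises the question of which b allow the problems of [4] to be solved efficiently.

We show that, outside a borderline case, the answer is given by the condition of Ma, Trudinger and Wang [14], [24] (MTW for short), which constrains the cross-curvature only on orthogonal pairs of directions. We work in fixed dimension, under the usual smoothness, twist and domain convexity assumptions.

- Under the strong MTW condition, problems with uniformly bounded Lagrangians that are uniformly convex in the gradient can be solved to global accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ (Theorem 3.1). After a small random perturbation of the data, $O(\log^2(1/\varepsilon))$ linear programs suffice on average (Theorem 3.2).
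- For every b that violates the weak MTW condition, the projection problem with bounded data is NP-hard (Theorem 3.3).

The positive result comes from moving the nonconvexity out of the constraint. Under the strong MTW condition and for large $\kappa$, the functions $e^{\kappa u}$ with $u$ b-convex form a convex set. The objective is not convex in this new unknown, but its defect of convexity involves no derivatives. Poincaré's inequality then confines the defect to a number of directions that does not depend on $\varepsilon$. When the weak MTW condition fails, a maximum cut problem can instead be encoded in a slab so thin that the quadratic objective hardly sees it.

Several ingredients are classical. Loeper [13] related the MTW condition to quasiconvexity of the pairwise constraints, and Proposition 4.1 adapts a computation of Kim and McCann [12]. Convexifying a quasiconvex function by composition goes back at least to Fenchel [9]. Exponential convexity is familiar for logarithmic costs [26], [27]. Our finite-dimensional reduction is of the type used by Amann and Zehnder [1], and searching a grid in a few nonconvex directions is the method of Vavasis [25]. The hardness results for mechanism design in [6], [7] take the valuation or the dimension as part of the input. Here both are fixed, and types are uniformly distributed.

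Section 2 recalls the problems and section 3 states the results. Section 4 treats the change of unknown and section 5 the finite-dimensional reduction. The convex subproblems are discretized in section 6, and the algorithms are assembled in section 7. Section 8 proves hardness.

## 2 Motivations

### 2.1 The principal-agent problem

An agent of type $x\in X$ who buys $y\in Y$ at price $p$ obtains $b(x,y)-p$. A menu of pairs $(y_j,p_j)$ therefore produces the indirect utility $u=\sup_j\{b(\cdot,y_j)-p_j\}$. Finite functions of this form, with an arbitrary index set, are called b-convex.

Following [4], let $y_b(x,\cdot)$ be the inverse of $\partial_xb(x,\cdot)$, defined on $Q_x:=\partial_xb(x,Y)$, and put
$$\Gamma_b(x',x,q):=b(x',y_b(x,q))-b(x,y_b(x,q)).$$
When $Y$ is compact, $u$ is b-convex if and only if for each $x\in X$ there is $q\in Q_x$ with
$$u(x')-u(x)\ge\Gamma_b(x',x,q)\quad\forall x'\in X.\tag{2.1}$$
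We call $y_b(x,q)$ a support of $u$ at $x$. At interior points of differentiability, $q=\nabla u(x)$.

Given a density of types $\rho$, a production cost $c$ and a reservation utility $u_\emptyset=b(\cdot,y_\emptyset)-p_\emptyset$, the principal solves
$$\inf\Big\{\int_X\big[u+c(y_b(x,\nabla u))-b(x,y_b(x,\nabla u))\big]\rho\,dx\ :\ u\text{ b-convex},\ u\ge u_\emptyset\Big\}.\tag{2.2}$$

### 2.2 Projection problems

The model problem of [4] is
$$\inf\Big\{\int_X\frac\alpha2|\nabla u-q_0|^2+\frac\beta2|u-u_0|^2\ :\ u\text{ b-convex}\Big\}.\tag{2.3}$$
The field $q_0$ is not required to be the gradient of $u_0$.

## 3 Assumptions and main results

The following two assumptions are in force throughout.

**(H1)** $X,Y\subset\mathbb R^d$ are compact with nonempty interior, $X$ is convex, and $b$ is $C^6$ near $X\times Y$.

**(H2)** $\partial^2_{xy}b$ is invertible on $X\times Y$. The maps $\partial_xb(x,\cdot)$ on $Y$ and $\partial_yb(\cdot,y)$ on $X$ are injective and have convex ranges.

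In particular, b-convex functions are uniformly Lipschitz and uniformly semiconvex.

Write $\langle\xi,\eta\rangle:=\xi\cdot\partial^2_{xy}b(x,y)\eta$. Let $x(t)$ be the curve with $x(0)=x$ and $\dot x(0)=\xi$ along which $\partial_yb(x(t),y)$ is affine in $t$. The cross-curvature of b is
$$S_{x,y}(\xi,\eta):=\frac{d^2}{dt^2}\Big|_{t=0}\partial^2_{yy}b(x(t),y)(\eta,\eta).$$
It is invariant under separate changes of coordinates in $x$ and $y$, and under addition to b of functions of one variable. Set
$$\mu(b):=\min\{S_{x,y}(\xi,\eta)\ :\ (x,y)\in X\times Y,\ |\xi|=|\eta|=1,\ \langle\xi,\eta\rangle=0\},$$
with $\mu(b)=+\infty$ if $d=1$. The strong MTW condition is $\mu(b)>0$, the weak one is $\mu(b)\ge0$, and the condition of [10] is $S\ge0$. Our algorithms need:

**(H3)** There is $\kappa>0$ such that $S_{x,y}(\xi,\eta)+2\kappa\langle\xi,\eta\rangle^2\ge0$ for all $x,y,\xi,\eta$.

Clearly $S\ge0$ implies **(H3)**. So does $\mu(b)>0$. In that case $\langle\xi,\eta\rangle^2$ has a positive lower bound on the compact set where $|\xi|=|\eta|=1$ and $S\le0$, and any large $\kappa$ works.

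Fix $u_\emptyset$, a number $M>\|u_\emptyset\|_\infty$ and $R\ge1$. We study
$$J_{\min}:=\min_{u\in K}J(u),\qquad J(u):=\int_XL(x,u,\nabla u)\,dx,\tag{3.1}$$
where $K:=\{u\text{ b-convex}:u_\emptyset\le u\le M\}$ and $L$ satisfies:

**(L)** $L$ is measurable in $x$. On $[-M,M]\times Q_x^+$, where $Q_x^+:=\{q:\operatorname{dist}(q,Q_x)\le1/R\}$, the function $L(x,\cdot,\cdot)$ has $C^2$ norm at most $R$ and satisfies $\partial^2_{qq}L\ge R^{-1}I$.

The minimum is attained, since uniform semiconvexity makes $K$ compact in $H^1(X)$.

Problem (2.3) is of this form if $\alpha,\beta,u_0,q_0$ are bounded, $\beta\ge0$ and $\inf\alpha>0$. Indeed, optimizing the additive constant in $u$ gives a bound on $|u|$, so $u_\emptyset$ and $M$ can be chosen without changing the value.

Problem (2.2) is of this form if $\rho$ is bounded above and away from zero, $c$ is $C^2$ near $Y$, and $q\mapsto c(y_b(x,q))-b(x,y_b(x,q))$ has positive definite Hessian on $Q_x$ for all $x$. The last hypothesis also underlies the regularity theory [15, Remark 4]. Here one may lower $u$ until it touches $u_\emptyset$, which provides $M$.

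*Computational conventions.* The objects $d,X,Y,b,u_\emptyset,M,R$ are fixed, with $y_\emptyset,p_\emptyset$ rational. Algorithms and constants $C$ may depend on them. We assume that b and the signed distance functions of $X$ and $Y$ can be evaluated with error $\varepsilon$ in time polynomial in $1/\varepsilon$. By finite differences and grid search, the same is then true of $y_b$ and of the derivatives of b up to order four. The Lagrangian is accessed through approximate integrals of $L(\cdot,u,q)$ over small cubes, at a cost polynomial in the inverse accuracy. Algorithms return finite menus with rational entries, so their outputs are exactly b-convex.

**Theorem 3.1.** *Assume **(H1)**–**(H3)**. There is an integer $k$, depending only on the fixed objects, with the following property. For every $L$ satisfying **(L)** and every $\varepsilon\in(0,1/2)$, one can compute $J_{\min}$ within $\varepsilon$, and a menu whose utility $u\in K$ satisfies $J(u)\le J_{\min}+\varepsilon$, in time polynomial in $1/\varepsilon$. The algorithm solves $O(\varepsilon^{-k/2}\log(1/\varepsilon))$ linear programs, each with $O(\varepsilon^{-8d-4})$ variables and constraints.*

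For typical data, the dependence of the exponent on $k$ disappears, in the sense of smoothed analysis [23].

**Theorem 3.2.** *Under the same assumptions there is a partition $X_1,\dots,X_k$ of $X$, independent of $L$, with the following property. Let $\sigma\in(0,1]$, let $\omega$ be uniformly distributed in $[-\sigma,\sigma]^k$, and replace $J(u)$ by $J(u)+\sum_i\omega_i\int_{X_i}u$. Then the minimizer is almost surely unique. An $\varepsilon$-optimal menu can be found with an expected number $O(\sigma^{-k}\log^2(1/\varepsilon))$ of linear programs of the size above.*

**Theorem 3.3.** *Assume **(H1)**, **(H2)** and $\mu(b)<0$. There is a constant $R_b$ for which the following problem is NP-hard. Given rational step functions $u_0,q_0$ on the grid of mesh $1/N$, listed cell by cell and bounded by $R_b$, compute the value of (2.3) with $\alpha=\beta=1$ within $1/N$.*

**Corollary 3.4.** *Assume **(H1)**, **(H2)**, $\mu(b)\ne0$ and $\mathrm P\ne\mathrm{NP}$. Consider (2.3) with $\alpha=\beta=1$ and step function data. The following are equivalent:*

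1. *for each fixed bound on the data, the value can be computed within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$;*
2. *$\mu(b)>0$.*

We leave open the case where $\mu(b)=0$ and **(H3)** fails. We have not tried to optimize the exponents.

## 4 A tractable class of b

Assumption **(H3)** is in force in sections 4 to 7.

### 4.1 Properties of $\Gamma_b$

**Proposition 4.1.** *For all $x,x'\in X$, the function $q\mapsto e^{\kappa\Gamma_b(x',x,q)}$ is convex on $Q_x$. Consequently $\mathcal U:=\{e^{\kappa u}:u\in K\}$ is convex.*

*Proof.* Let $q(s)$ be an affinely parametrized segment in $Q_x$. Put $y(s):=y_b(x,q(s))$ and $\Gamma(s):=\Gamma_b(x',x,q(s))$. Fix $s$ and write $y,\dot y,\ddot y$ for the values at $s$. By **(H2)** there is a curve $x(t)$ in $X$, $0\le t\le1$, from $x$ to $x'$, along which $\partial_yb(x(t),y)$ is affine. For every $t$,
$$\Gamma'(s)=\big(\partial_yb(x',y)-\partial_yb(x,y)\big)\cdot\dot y=\langle\dot x(t),\dot y\rangle,$$
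where the bracket is taken at $(x(t),y)$. Moreover $\Gamma''(s)=\psi(1)-\psi(0)$, with
$$\psi(t):=\partial^2_{yy}b(x(t),y)(\dot y,\dot y)+\partial_yb(x(t),y)\cdot\ddot y.$$
We have $\psi'(0)=\dot x(0)\cdot q''(s)=0$. The last term of $\psi$ is affine in $t$, so
$$\psi''(t)=S_{x(t),y}(\dot x(t),\dot y)\ge-2\kappa\Gamma'(s)^2.$$
Integrating twice gives $\Gamma''+\kappa(\Gamma')^2\ge0$, which is the first claim.

Let $U_i=e^{\kappa u_i}\in\mathcal U$ for $i=0,1$, and $U=(1-t)U_0+tU_1$ with $t\in[0,1]$. Given $x$, let $q_i$ satisfy (2.1) for $u_i$ and set $\theta:=tU_1(x)/U(x)$. Then
$$\frac{U(x')}{U(x)}\ge(1-\theta)e^{\kappa\Gamma_b(x',x,q_0)}+\theta e^{\kappa\Gamma_b(x',x,q_1)}\ge e^{\kappa\Gamma_b(x',x,(1-\theta)q_0+\theta q_1)}.$$
Hence $\kappa^{-1}\log U$ is b-convex. It also lies between $u_\emptyset$ and $M$. □

### 4.2 Examples

In dimension one, **(H3)** always holds. In the examples below $d\ge2$, $p=\partial_yb$, and $\dot p$ is the derivative of $p$ in the direction $\xi$, so that $\dot p\cdot\eta=\langle\xi,\eta\rangle$.

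- For $b=\log(1+x\cdot y)$ on convex sets with $1+x\cdot y>0$, we have $\partial^2_{yy}b=-p\otimes p$. Thus $S=-2\langle\xi,\eta\rangle^2$ and **(H3)** holds, although $\mu(b)=0$.
- For $b=\log|x-y|$ on disjoint balls, $\partial^2_{yy}b=|p|^2I-2p\otimes p$. Thus $S=2|\dot p|^2|\eta|^2-4(\dot p\cdot\eta)^2$ and $\mu(b)>0$.
- For $b=-\sqrt{1+|x-y|^2}$ on small balls, $\partial^2_{yy}b=-\sqrt{1-|p|^2}\,(I-p\otimes p)$, which gives $\mu(b)>0$. Here $S<0$ when $p,\dot p,\eta$ are parallel and $|x-y|>1$.

Whenever $S$ takes a negative value, the set of b-convex functions is not convex [10].

For the family $b=x\cdot y+f(x)g(y)$ of [4], with $1+\nabla f\cdot\nabla g>0$, one finds
$$S=\frac{D^2f(\xi,\xi)\,D^2g(\eta,\eta)}{1+\nabla f\cdot\nabla g}.$$
If $D^2f>0$ and $D^2g$ has a negative eigenvalue somewhere, then $\mu(b)<0$. Theorem 3.3 thus applies on any domains satisfying **(H1)**–**(H2)**.

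## 5 Reduction to finitely many parameters

### 5.1 A convex subproblem

We write $\|\cdot\|$ for the norm of $L^2(X)$. The letters $u$ and $U$ are always related by $U=e^{\kappa u}$.

In the variables $U=e^{\kappa u}$ and $P=\kappa Uq$, the set $[-M,M]\times Q_x^+$ becomes a truncated convex cone. On this cone $L$ has bounded second derivatives, and its Hessian in $P$ is uniformly positive. Hence there are $a,\Lambda>0$, independent of $L$, such that
$$(U,P)\mapsto L\Big(x,\frac{\log U}\kappa,\frac P{\kappa U}\Big)+\frac\Lambda2U^2\quad\text{has Hessian}\ \ge aI.\tag{5.1}$$
For $W\in L^2(X)$, the functional
$$E_W(U):=J(u)+\frac\Lambda2\|U-W\|^2$$
is therefore strongly convex in $H^1$ on the convex set $\mathcal U$. Its unique minimizer $T(W)$ satisfies
$$E_W(U)\ge E_W(T(W))+\frac a2\|U-T(W)\|_{H^1}^2\quad\forall U\in\mathcal U.\tag{5.2}$$

**Lemma 5.1.** *There is a constant $C_*$ such that:*

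1. *$\|T(W)-T(W')\|_{H^1}\le C_*\|W-W'\|$ for all $W,W'$;*
2. *if $u,u'\in K$ and $J(u),J(u')\le J_{\min}+\delta^2$ with $\delta\ge0$, then $\|u-u'\|_{H^1}\le C_*(\delta+\|u-u'\|)$.*

*Proof.* Put $U=T(W)$ and $U'=T(W')$. Adding the two corresponding inequalities (5.2) gives
$$a\|U-U'\|_{H^1}^2\le\Lambda\int_X(U-U')(W-W'),$$
which proves the first claim.

For the second, the midpoint of $U=e^{\kappa u}$ and $U'=e^{\kappa u'}$ belongs to $\mathcal U$. By (5.1),
$$J_{\min}\le J_{\min}+\delta^2+\frac\Lambda8\|U-U'\|^2-\frac a8\|U-U'\|_{H^1}^2.$$
It remains to note that $u\mapsto e^{\kappa u}$ is bi-Lipschitz on $K$ for both norms, because $K$ is bounded in $W^{1,\infty}$. □

### 5.2 The reduced function

Cut $X$ by a cubic grid into convex cells $X_1,\dots,X_k$ of positive measure and diameter at most $1/(2C_*)$. This defines $k$. Let $V\simeq\mathbb R^k$ be the space of functions that are constant on each cell, and let $\Pi$ be the orthogonal projection of $L^2$ onto $V$.

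On a convex set, the $L^2$ Poincaré constant is at most the diameter divided by $\pi$ (the Payne–Weinberger inequality, see [2]). Hence
$$\|w-\Pi w\|\le\frac1{2C_*}\|\nabla w\|.\tag{5.3}$$
The conclusion of Lemma 5.1(2) thus improves to
$$\|u-u'\|_{H^1}\le2C_*\big(\delta+\|\Pi(u-u')\|\big).\tag{5.4}$$

For $\zeta\in V$, the map
$$W\mapsto\zeta+(I-\Pi)T(W)\tag{5.5}$$
is a contraction of $L^2$ with ratio $1/2$. Let $W_\zeta$ be its fixed point and $U_\zeta:=T(W_\zeta)$. Define
$$v(\zeta):=E_{W_\zeta}(U_\zeta)=J(u_\zeta)+\frac\Lambda2\|\Pi U_\zeta-\zeta\|^2.\tag{5.6}$$

**Proposition 5.2.** *If $\bar u$ solves (3.1), then for all $\zeta\in V$,*
$$J_{\min}\le v(\zeta)\le J_{\min}+2\Lambda\|\zeta-\Pi\bar U\|^2.$$

*Proof.* The lower bound follows from (5.6). Since $\bar u$ is a global minimizer, $T(\bar U)=\bar U$. Therefore
$$W_\zeta-\bar U=\zeta-\Pi\bar U+(I-\Pi)\big(T(W_\zeta)-T(\bar U)\big),$$
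and so $\|W_\zeta-\bar U\|\le2\|\zeta-\Pi\bar U\|$. The upper bound now follows from $v(\zeta)\le E_{W_\zeta}(\bar U)$. □

## 6 Discretization and convergence

We now approximate $T(W)$ by one linear program. We assume $|W|\le2e^{\kappa M}+1$. In our application $W$ is the sum of an element of $V$ and the exponential of the utility of an explicit menu, so all integrals involving it can be computed by Riemann sums.

### 6.1 Discretization

For small $h>0$, choose grid cubes $B_1,\dots,B_N\subset X$ of side $h$ that cover $X$ up to measure $Ch$, and whose centres $x_j$ are $Ch$-dense in $X$. Choose also a $Ch$-dense set $Z\subset[-M,M]\times Y$ of $O(h^{-d-1})$ rational points. Both can be selected from grids, because $X$ is a convex body and $Y$ is a diffeomorphic image of one. For small $h$ we have $Q_{x_j}\subset Q_x^+$ whenever $x\in B_j$.

Put $L_W(x,u,q):=L(x,u,q)+\frac\Lambda2(e^{\kappa u}-W(x))^2$. The unknowns are probability vectors $\pi_j$ on $Z$, as in the use of lotteries in [21]. With $U_j:=\sum_{(s,y)\in Z}\pi_j(s,y)e^{\kappa s}$, we solve
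$$\min_\pi\ \sum_j\sum_{(s,y)\in Z}\pi_j(s,y)\int_{B_j}L_W(x,s,\partial_xb(x_j,y))\,dx\tag{6.1}$$
subject to, for all $i,j$,
$$U_i+C_0h\ge\sum_{(s,y)\in Z}\pi_j(s,y)\,e^{\kappa(s+b(x_i,y)-b(x_j,y))},\qquad U_i+C_0h\ge e^{\kappa u_\emptyset(x_i)}.\tag{6.2}$$
Here $C_0$ is a large constant. This linear program has $O(h^{-2d-1})$ variables and constraints. Rounding its coefficients with error $h^{d+1}$ affects only the constants below.

### 6.2 Convergence

**Lemma 6.1.** *Let $u\in K$, $|u_j|\le M$ and $q_j\in Q_{x_j}$. Suppose that, for all $j$,*
$$|u(x_j)-u_j|\le Ch,\qquad u\ge u_j+\Gamma_b(\cdot,x_j,q_j)-Ch\ \text{ on }X.$$
*Then*
$$\Big|E_W(e^{\kappa u})-\sum_j\int_{B_j}L_W(x,u_j,q_j)\,dx\Big|\le C'\sqrt h.$$

*Proof.* The integrand is bounded and Lipschitz in $(u,q)$, and $|u-u_j|\le Ch$ on $B_j$. It therefore suffices to bound $\sum_j\int_{B_j}|\nabla u-q_j|$.

Let $r=\sqrt h$ and let $e$ be a coordinate vector. The points of $X$ for which $x+re$ or $x-re$ lies outside $X$ form a set of measure $O(r)$. Consider any other point $x\in B_j$ at which $u$ is differentiable. Since $\Gamma_b(x',x,q)=q\cdot(x'-x)+O(|x'-x|^2)$, both $q=q_j$ and $q=\nabla u(x)$ satisfy
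$$u(x\pm re)-u(x)\ge\pm r\,q\cdot e-Cr^2.$$
Hence
$$|(\nabla u(x)-q_j)\cdot e|\le\frac{u(x+re)+u(x-re)-2u(x)}r+2Cr.$$
By semiconvexity, the right-hand side is nonnegative wherever it is defined. Along each chord parallel to $e$, the integral of the second difference telescopes to $O(r^2)$, because $u$ is Lipschitz. Fubini's theorem gives the bound $O(r)$. □

**Proposition 6.2.** *The value of (6.1)–(6.2) differs from $\min_{\mathcal U}E_W$ by at most $C\sqrt h$. From a solution one can compute a menu whose utility $u^h\in K$ satisfies*
$$E_W(U^h)\le\min_{\mathcal U}E_W+C\sqrt h,\qquad\|U^h-T(W)\|_{H^1}\le Ch^{1/4}.$$

*Proof.* Write $T(W)=e^{\kappa u}$, and let $y_j$ be a support of $u$ at $x_j$. Take for $\pi_j$ the Dirac mass at a point of $Z$ within $Ch$ of $(u(x_j),y_j)$. This is feasible if $C_0$ is large. By Lemma 6.1 its cost is at most $\min E_W+C\sqrt h$.

Conversely, let $\pi$ be optimal and define
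$$u_j:=\frac{\log U_j}\kappa,\qquad q_j:=\frac1{U_j}\sum_{(s,y)}\pi_j(s,y)e^{\kappa s}\partial_xb(x_j,y)\in Q_{x_j}.$$
Proposition 4.1, Jensen's inequality and (6.2) give $U_i+C_0h\ge U_je^{\kappa\Gamma_b(x_i,x_j,q_j)}$. Thus
$$u_i-u_j\ge\Gamma_b(x_i,x_j,q_j)-Ch,\qquad u_i\ge u_\emptyset(x_i)-Ch.\tag{6.3}$$
The pair $(U_j,\kappa U_jq_j)$ is the barycentre of $\pi_j$ in the variables $(U,P)$. By (5.1) and Jensen's inequality, $\sum_j\int_{B_j}L_W(x,u_j,q_j)\,dx$ is at most the value of the program.

Now set
$$u^h:=\max\Big\{u_\emptyset,\ \max_j\big[u_j+\Gamma_b(\cdot,x_j,q_j)\big]-C_1h\Big\}.$$
By (6.3) and the density of the points $x_i$, we have $u^h\le M$ when $C_1$ is large. So $u^h\in K$. Again by (6.3), $u^h$ satisfies the hypotheses of Lemma 6.1. Both facts persist if the products and prices are replaced by rational approximations within $O(h)$, with the products kept in $Y$.

Hence $E_W(U^h)$ is at most the value of the program plus $C\sqrt h$. This proves the energy estimates, and (5.2) gives the estimate in $H^1$. □

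## 7 Global minimization

Note that $\Pi\bar U$ lies in the cube $\mathcal Q:=[0,e^{\kappa M}]^k\subset V$.

**Lemma 7.1.** *Let $\zeta\in\mathcal Q$ and $\varepsilon\in(0,1/2)$. With $O(\log(1/\varepsilon))$ programs (6.1)–(6.2) of mesh $h\asymp\varepsilon^4$, one can compute $v(\zeta)$ within $\varepsilon$, and a menu whose utility $u\in K$ satisfies $J(u)\le v(\zeta)+\varepsilon$.*

*Proof.* Start from $W^0=\zeta$. Let $U^n$ be the output of Proposition 6.2 for $W^n$, and put $W^{n+1}=\zeta+(I-\Pi)U^n$, computing the cell averages within $h$. All iterates are bounded by $2e^{\kappa M}+1$. Since (5.5) is a contraction,
$$\|W^{n+1}-W_\zeta\|\le\tfrac12\|W^n-W_\zeta\|+Ch^{1/4},$$
so $\|W^n-W_\zeta\|\le C(2^{-n}+h^{1/4})$. The map $W\mapsto\min E_W$ is Lipschitz on bounded subsets of $L^2$. Therefore the value of the $n$-th program and $E_{W^n}(U^n)$ are both within $C(2^{-n}+h^{1/4})$ of $v(\zeta)$. Finally, $J(u^n)\le E_{W^n}(U^n)$. □

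### 7.1 Arbitrary data

*Proof of Theorem 3.1.* Apply Lemma 7.1 at all $O(\varepsilon^{-k/2})$ points of a grid of mesh $\sqrt\varepsilon$ in $\mathcal Q$. Return the smallest computed value and the corresponding menu. By Proposition 5.2, the error in both is at most $C\varepsilon$, and it remains to rescale $\varepsilon$. Each linear program has polynomial bit size and can be solved in polynomial time. □

### 7.2 Randomly perturbed data

*Proof of Theorem 3.2.* Increase $R$ so that **(L)** holds for all $\omega\in[-1,1]^k$, and take the partition of section 5.2. Write $\mathbf m(u):=(\int_{X_i}u)_i$.

The optimal value is a concave function of $\omega$, and $\mathbf m(\bar u)$ is a supergradient for every minimizer $\bar u$. So for almost every $\omega$ all minimizers have the same $\mathbf m(\bar u)$. By (5.4) they coincide.

We search $\mathcal Q$ by dyadic subdivision. When the current cubes have side $\delta$, evaluate $v$ at their centres within $\delta^2$. Keep the cubes whose computed value exceeds the smallest one by at most $C_2\delta^2$, and subdivide them. If $C_2$ is large, Proposition 5.2 shows that a cube containing $\Pi\bar U$ is never discarded. It follows that every retained centre satisfies
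$$v(\zeta)\le J_{\min}+C\delta^2.\tag{7.1}$$
Thus $O(\log(1/\varepsilon))$ levels suffice. By Lemma 7.1, it remains to show that the expected number of centres satisfying (7.1) is $O(\sigma^{-k})$ at each level.

For such a centre, (5.6) shows that $u_\zeta$ is $C\delta^2$-optimal and that $|\zeta-\Pi U_\zeta|\le C\delta$. By (5.4), only a bounded number of these centres can have $\mathbf m(u_\zeta)$ in any given cube of side $\delta$.

Let $\mathcal G\subset\mathbb R^{2k}$ be the set of pairs $(\omega,\mathbf m(u))$ such that $\omega\in[-1,1]^k$ and $u$ is $C\delta^2$-optimal for $\omega$. For two points of $\mathcal G$, adding the optimality inequalities gives $(\omega-\omega')\cdot(\mathbf m-\mathbf m')\le2C\delta^2$. As in Minty's parametrization [18], this implies
$$|\omega-\omega'|^2+|\mathbf m-\mathbf m'|^2\le|(\omega-\mathbf m)-(\omega'-\mathbf m')|^2+4C\delta^2.$$
Since $\omega-\mathbf m$ ranges over a bounded subset of $\mathbb R^k$, the set $\mathcal G$ meets $O(\delta^{-k})$ cubes of the $\delta$-grid of $\mathbb R^{2k}$. The random point $\omega$ lies in the projection of any one of them with probability at most $(\delta/2\sigma)^k$. So the fibre of $\mathcal G$ over $\omega$ meets $O(\sigma^{-k})$ cubes on average, as required. □

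**Remark 7.2.** In the variables $(U_j,P_j)$, each pairwise constraint reads
$$U_i\ge U_j\exp\big(\kappa\Gamma_b(x_i,x_j,P_j/(\kappa U_j))\big).$$
The right-hand side is the perspective of a convex function. The discrete admissible set is therefore an intersection of $N^2$ convex sets, each involving $d+2$ unknowns. This is the structure used for iterated projections in [4]. We have used linear programs because their complexity is known.

## 8 An intractable class of b

This section proves Theorem 3.3. It is independent of sections 4 to 7 and reuses some of their letters.

Computing the size $\operatorname{mc}(G)$ of a maximum cut of a simple graph $G$ on $\{1,\dots,n\}$ is NP-hard [11]. We first encode this number in a finite planar model, and then embed the model in (2.3). We write $O_*(s)$ for a quantity bounded by $|s|$ times a polynomial in $n$. The polynomial never depends on parameters that remain to be chosen.

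### 8.1 A planar model

Put $m:=3n^2+4n+1$, $m':=m+3n$, and for $1\le i\le n$,
$$s_i:=m+3i-2,\qquad I_i^-:=[s_i-1,s_i],\qquad I_i^+:=[s_i,s_i+1].$$
For $a\in[0,1]^n$, let $f_a$ be the continuous function with $f_a(s)=s$ for $s\le m$ and with slopes
$$2i\pm a_i\ \text{ on }I_i^\pm,\qquad 2i+1\ \text{ on }[s_i+1,s_i+2],\qquad 2n+1\ \text{ on }[m',\infty).$$
It is convex and increasing. Call an integer *fixed* if it is not one of the $s_i$. At fixed integers $f_a=f_0$, and $f_0(m')=2m-1$. Define the convex functions
$$w_{a,a'}(z):=\max\{0,\ f_a(z_1)+f_{a'}(z_2)-(2m-1)\},\qquad z\in\mathbb R^2.$$

Let $\mathcal P$ consist of the points $(s,2m-1-f_0(s))$, for fixed $s\in[m,m']$, and of their reflections in the diagonal. It contains $(m,m-1)$, $(m-1,m)$, $(m',0)$ and $(0,m')$. Put
$$\Omega:=\bigcup_{p\in\mathcal P}[p_1,m']\times[p_2,m'].$$
The second term in the definition of $w_{a,a'}$ vanishes on $\mathcal P$ and is nonnegative on $\Omega$.

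Write $D_{c,e}w:=w(c+e)+w(c-e)-2w(c)$. Let $\mathcal T$ be the following set of pairs $(c,e)$:

- **(T1)** $c=0$ and $e\in\mathcal P\cup\{(1,1)\}$;
- **(T2)** $c$ is the centre of a unit lattice square in $\Omega$, and $e=(\frac12,\pm\frac12)$;
- **(T3)** $c=(s,m')$ and $e=(1,0)$, or $c=(m',s)$ and $e=(0,1)$, for an integer $1\le s\le m-1$.

All these second differences vanish on every $w_{a,a'}$.

For $z,g\in\mathbb R^2$, put $z^\perp:=z_1-z_2$ and $t(g):=(g_1+g_2)/2$. At the centre $c$ of a unit square in $\Omega$, let $t_c(a,a'):=t(\nabla w_{a,a'}(c))$. We give weights $\chi_c$ to some of these squares:

- for each edge $i<j$ of $G$, weight $2$ to both $I_i^+\times I_j^-$ and $I_i^-\times I_j^+$;
- for each vertex $i$, weight $n(2-\frac1{2i})$ to $I_i^+\times I_i^+$ and weight $n(2+\frac1{2i})$ to $I_i^-\times I_i^-$.

Expanding the squares gives
$$\sum_c\chi_c\,t_c(a,a')^2=\Xi+\sum_{\text{edges }i<j}(a_i-a_j')^2+n\sum_i(a_i+a_i'-1)^2,\tag{8.1}$$
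where $\Xi:=\sum_{\text{edges}}4(i+j)^2+n\sum_i(16i^2-1)$.

The maximum of (8.1) over $[0,1]^{2n}$ is $\Xi+n^2+\operatorname{mc}(G)$. Indeed, by convexity it is attained at a vertex of the cube. If $a_j'\ne a_j$ there, switching $a_j'$ gains $n$ and loses at most $n-1$. So $a=a'$ at a maximizing vertex.

Let $\mathcal Z:=(\frac14\mathbb Z)^2\cap[-m',m']^2$ and $\delta\in(0,1)$. We call $w:\mathcal Z\to\mathbb R$ *$\delta$-admissible* if for every $c\in\mathcal Z$ there is $g_c\in\mathbb R^2$ such that $t_c:=t(g_c)\in[-\delta,2n+1+\delta]$ and
$$w(z)-w(c)\ge g_c\cdot(z-c)-\delta\,t_c^2\,\big((z-c)^\perp\big)^2-\delta^2\quad\forall z\in\mathcal Z.\tag{8.2}$$

For $a,a'\in\{0,1\}^n$, the function $w_{a,a'}$ is the maximum of $O(n^2)$ affine functions $A$ with integer coefficients. These are $0$ and the functions obtained by choosing one affine piece of each of $f_a$ and $f_{a'}$. With $t_A:=t(\nabla A)$, set
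$$w^\delta_{a,a'}(z):=\max_A\{A(z)-\delta\,t_A^2(z^\perp)^2\}.$$

Finally, for parameters $\iota>0$ and $\Lambda\ge1$, define
$$\Delta(w):=\tfrac12\big[w(m',m')-w(m'-1,m'-1)\big]-\tfrac14\big[w(1,1)-w(-1,-1)\big],$$
$$\mathcal L(w):=\iota\sum_{(c,e)\in\mathcal T}D_{c,e}w+2\sum_c\chi_c\,D_{c,(1/4,-1/4)}w-\delta\Lambda\,\Delta(w),$$
$$\Theta:=\Xi+n^2+(2n+1)\Lambda+\operatorname{mc}(G).$$
The first sum in $\mathcal L$ imposes the shape of $w_{a,a'}$, the last term fixes its scale, and the second sum reads off (8.1).

**Lemma 8.1.** *One can choose $1/\iota$, $\Lambda$ and $1/\delta$ polynomial in $n$ so that:*

1. *$\mathcal L(w)\ge-\delta(\Theta+\frac14)$ for every $\delta$-admissible $w$;*
2. *$\mathcal L(w^\delta_{a,a'})\le-\delta(\Theta-\frac14)$ for some $a,a'\in\{0,1\}^n$.*

*Proof.* Every second difference of an admissible $w$ is at least $-O_*(\delta)$. Since $w^\delta_{a,a'}=w_{a,a'}+O_*(\delta)$ on $\mathcal Z$, the second differences of $w^\delta_{a,a'}$ indexed by $\mathcal T$ are $O_*(\delta)$. Fix $\iota$ so that the first term of $\mathcal L$ is at least $-\delta/8$ in the former case and at most $\delta/8$ in the latter.

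*Upper bound.* Take a vertex $(a,a')$ maximizing (8.1). At a point of $\mathcal Z$ interior to a unit square of $\Omega$, exactly one of the functions $A$ is active in $w_{a,a'}$. By integrality, the others are smaller by at least $1/4$. For small $\delta$ the same function is therefore active in $w^\delta_{a,a'}$, and
$$D_{c,(1/4,-1/4)}w^\delta_{a,a'}=-\tfrac\delta2\,t_c(a,a')^2.$$
Also $\Delta(w^\delta_{a,a'})=2n+1+O_*(\delta)$. Thus
$$\mathcal L(w^\delta_{a,a'})/\delta\le-\Theta+\tfrac18+O_*(\delta\Lambda).\tag{8.3}$$

*Lower bound.* Let $w$ be admissible. We may assume $\mathcal L(w)\le0$. Let $c^*$ be the centre of $[m'-1,m']^2$. Applying (8.2) at $c^*$ and at $0$ in the directions $\pm(1,1)$ gives
$$|\Delta(w)-(t_{c^*}-t_0)|\le\sum_{\mathcal T}|D_{c,e}w|+2\delta^2.$$
If $\delta\Lambda\le\iota/2$, the inequality $\mathcal L(w)\le0$ and the lower bound on second differences now yield
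$$\sum_{\mathcal T}|D_{c,e}w|=O_*(\delta\Lambda).$$
Write $\approx$ and $\lesssim$ for relations that hold up to an additive error $O_*(\delta\Lambda)$. By (8.2),
$$w(c\pm e)-w(c)\approx\pm g_c\cdot e\quad\forall(c,e)\in\mathcal T.\tag{8.4}$$

Put $\tilde w(z):=w(z)-w(0)-g_0\cdot z$. By **(T1)**, $\tilde w\approx0$ on $\mathcal P$. Subtracting the two differences in **(T2)** shows that the mixed difference of $\tilde w$ on each unit square of $\Omega$ is $\approx0$. Summing over rectangles, we obtain
$$\tilde w(z)\approx F_1(z_1)+F_2(z_2)\quad\text{on }\Omega\cap\mathbb Z^2,$$
where $F_1(s):=\tilde w(s,m')$ and $F_2(s):=\tilde w(m',s)-\tilde w(m',m')$.

By **(T3)**, $F_1$ and $F_2$ are affine on the integers of $[0,m]$, up to the same error. Comparing the points $(m,m-1)$ and $(m-1,m)$ of $\mathcal P$ shows that both slopes are $\approx\lambda$ for one number $\lambda$. The remaining points of $\mathcal P$ then give
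$$F_l(s)\approx F_l(0)+\lambda f_0(s)\quad\text{for all fixed }s\in[0,m'],\quad l=1,2.$$
In particular, $\Delta(w)\approx t_{c^*}-t_0\approx(2n+1)\lambda$. The bounds on $t_0$ and $t_{c^*}$ imply
$$\lambda\lesssim1,\qquad0\lesssim t_0\lesssim(2n+1)(1-\lambda).$$

Define $a_i$ by $F_1(s_i)=F_1(0)+\lambda f_0(s_i)-a_i$, and define $a_i'$ from $F_2$ in the same way. The second differences of $F_1$ at $s_i$ and $s_i+1$ are at least $-O_*(\delta)$. This gives $0\lesssim a_i\lesssim\lambda$, and likewise for $a_i'$. After a change of size $O_*(\delta\Lambda)$, we may thus assume $a,a'\in[0,1]^n$.

The increment of $F_1$ on $I_i^\pm$ is $\approx2i\lambda\pm a_i$, and similarly for $F_2$. Using (8.4) with $e=(\frac12,\frac12)$, we get for every weighted square
$$t_c=t_c(a,a')+O_*(|1-\lambda|)+O_*(\delta\Lambda).$$
By (8.2), $D_{c,(1/4,-1/4)}w\ge-\frac\delta2t_c^2-2\delta^2$. Combining these facts with (8.1) and $1-\lambda\approx|1-\lambda|$, we find
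$$\mathcal L(w)/\delta\ge-\Theta-\tfrac18+\big[(2n+1)\Lambda-O_*(1)\big]\,|1-\lambda|-O_*(\delta\Lambda^2).$$
Choose $\Lambda$ so that the bracket is nonnegative. Then choose $\delta$ so that the last error here and the error in (8.3) are at most $1/8$. □

From now on $\iota,\Lambda,\delta$ are fixed, and they are absorbed in the notation $O_*$.

### 8.2 Normal coordinates

Since $\mu(b)<0$, continuity provides an interior rational point $(x_0,y_0)$ and a pair of directions with $\langle\xi,\eta\rangle=0$ and $S(\xi,\eta)<0$. We use the standard normalization (see for instance [15, section 3]). Take
$$\partial_yb(x,y_0)-\partial_yb(x_0,y_0)\quad\text{and}\quad\partial_xb(x_0,y)-\partial_xb(x_0,y_0)$$
as new coordinates. Subtract $b(x,y_0)+b(x_0,y)-b(x_0,y_0)$ from b, and subtract $b(\cdot,y_0)$ from $u$.

By **(H2)** the new domains are convex. After linear changes of coordinates,
$$b(x,y)=x\cdot y+r(x,y),$$
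where $r\in C^5$ vanishes, together with its first derivatives, on $\{x=0\}$ and on $\{y=0\}$. Since $\langle\xi,\eta\rangle=0$, dual bases can be chosen so that $\xi$ is parallel to $e_1$, $\eta$ is parallel to $e_2$, and $S_{0,0}(e_1,e_2)=-4$. Taylor's formula gives
$$|\partial_xr|\le C|x||y|^2,\qquad\partial^2_{xx}r(x,y)(e,e)=\tfrac12S_{0,0}(e,y)+O\big((|x|+|y|)|y|^2|e|^2\big).\tag{8.5}$$
Thus the quartic part of $r$ contains the term $-x_1^2y_2^2$, which will produce the quadratic term in (8.2).

We keep $\|\cdot\|_{H^1}$ for the norm in the original coordinates. It is equivalent to the norm in the new ones. Fix $r_0>0$ such that $B(0,3r_0)\subset X$ and $|\partial_xr|\le|y|/2$ on $B(0,3r_0)\times Y$.

**Lemma 8.2.** *If $u$ is b-convex and $y$ is a support of $u$ at $x\in B(0,r_0)$, then $|y|\le C\|u\|_{H^1}$.*

*Proof.* At almost every $x'\in B(0,3r_0)$, the support $y'$ satisfies $|y'|\le2|\nabla u(x')|$. The support inequalities at $x$ and $x'$ give
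$$(x'-x)\cdot y-\tfrac12|x'-x||y|\le u(x')-u(x)\le C|\nabla u(x')|.$$
For $y\ne0$, the left-hand side is at least $r_0|y|/8$ on the ball of radius $r_0/4$ centred at $x+r_0y/|y|$. Integrate over this ball. □

### 8.3 Proof of Theorem 3.3

**The instance.** Let $\ell>0$ be a sufficiently small inverse polynomial in $n$, and set
$$\tau:=\ell^{2d},\qquad h:=\tau\ell^5,\qquad\gamma:=\delta h/\ell^2,\qquad\varepsilon_n:=\tau\gamma h\delta=\tau\gamma^2\ell^2.$$
Let $\mathcal B:=\{\xi\in[-\ell^2,\ell^2]^d:\xi_2=0\}$. For $\xi\in\mathcal B$ and $z\in\mathcal Z$, put
$$x_\xi(z):=\xi+\ell(z_1-z_2)e_1+h(z_1+z_2)e_2,\qquad w_\xi[u](z):=\frac{u(x_\xi(z))}{\gamma h}.$$
To an affine function $A(z)=g\cdot z+A(0)$ we associate
$$y_A:=\gamma\Big(\frac{h\,g^\perp}{2\ell}e_1+t(g)e_2\Big),\qquad b_A:=b(\cdot,y_A)+\gamma hA(0).$$

All the functions $w_{a,a'}$ share the piece $A^*$ with gradient $(2n+1,2n+1)$. Define $u_*:=\max\{0,b_{A^*}\}$ and
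$$\mathcal I(u):=\frac12\|u-u_*\|_{H^1}^2+\Psi(u),\qquad\Psi(u):=\frac{\tau\gamma h}{|\mathcal B|}\int_{\mathcal B}\mathcal L(w_\xi[u])\,d\xi,$$
where $\mathcal B$ carries its $(d-1)$-dimensional measure. We claim that
$$-\varepsilon_n\big(\Theta+\tfrac14\big)\le\inf_{u\text{ b-convex}}\mathcal I(u)\le-\varepsilon_n\big(\Theta-\tfrac13\big).\tag{8.6}$$

**Upper bound.** Take $a,a'$ from Lemma 8.1(2), and let $u^\circ:=\max_Ab_A$, where $A$ runs over the pieces of $w_{a,a'}$. For small $\ell$ all the $y_A$ lie in $Y$, so $u^\circ$ is b-convex.

On $X$ we have $b_A=\gamma\big(t_Ax_2+O_*(h/\ell^2)\big)$. Every piece other than $0$ and $A^*$ has $1\le t_A\le2n+\frac12$. Hence $u^\circ=u_*$ outside a slab $|x_2|\le O_*(h/\ell^2)$. Both functions and their gradients are $O_*(\gamma)$, so
$$\|u^\circ-u_*\|_{H^1}^2=O_*(\gamma^2h/\ell^2)=O_*(\ell)\,\varepsilon_n.$$

Next, $x_\xi(z)=\ell\big(z^\perp e_1+O_*(\ell)\big)$ and $y_A=\gamma\big(t_Ae_2+O_*(\ell)\big)$. Since $\xi_2=0$, we also have $x_\xi(z)\cdot y_A=\gamma h\big(g\cdot z+O_*(\ell)\big)$. Integrating (8.5), we obtain
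$$w_\xi[b_A](z)=A(z)-\delta\,t_A^2(z^\perp)^2+O_*(\ell).$$
So $w_\xi[u^\circ]=w^\delta_{a,a'}+O_*(\ell)$. Lemma 8.1(2) now gives the upper bound in (8.6) for small $\ell$.

**Lower bound.** Let $u$ be b-convex with $\mathcal I(u)\le0$, and put $\nu:=\|u-u_*\|_{H^1}$. We show that every $w_\xi[u]$ is $\delta$-admissible.

By Lemma 8.2, the supports and the Lipschitz constant of $u$ on $B(0,r_0)$ are $O_*(\gamma+\nu)$. Using a support at the midpoint and (8.5), each second difference of $u\circ x_\xi$ is at least $-O_*(\ell^2)(\gamma+\nu)^2$. The functional $\Delta$ involves only displacements of length $O(h)$, so
$$\delta\Lambda\,|\Delta(u\circ x_\xi)|\le\delta h\,O_*(\gamma+\nu)=\gamma\ell^2\,O_*(\gamma+\nu).$$
It follows that
$$\tfrac12\nu^2\le-\Psi(u)\le O_*(\tau\ell^2)(\gamma+\nu)^2,$$
and hence $\nu\le\ell\gamma$ for small $\ell$.

Thus $u-u_*$ is $O_*(\gamma)$-Lipschitz on $B(0,r_0)$ and has $L^2$ norm $O(\ell\gamma)$. Its supremum on this ball is therefore $O_*(\gamma\ell')$, where $\ell':=\ell^{2/(d+2)}$. Consequently
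$$u(x)=(2n+1)\gamma\max\{x_2,0\}+O_*(\gamma\ell')\quad\text{on }B(0,r_0).$$
Let $y$ be a support of $u$ at $x_\xi(c)$, with $c\in\mathcal Z$. Testing the support inequality at the points $\pm r_0e_i$ gives
$$y=\gamma\big(te_2+O_*(\ell')\big)\quad\text{for some }t\in[0,2n+1].$$

Put $P:=\partial_xb(x_\xi(c),y)=y+O_*(\gamma^2)$, and define $g_c$ by
$$\gamma h\,g_c\cdot(z-c)=P\cdot\big(x_\xi(z)-x_\xi(c)\big).$$
Then $t(g_c)=P_2/\gamma=t+O_*(\ell')$. The support inequality and (8.5) yield
$$w_\xi[u](z)-w_\xi[u](c)\ge g_c\cdot(z-c)-\delta\,t^2\big((z-c)^\perp\big)^2-O_*(\ell').$$
For small $\ell$ this is (8.2). Lemma 8.1(1) then gives $\mathcal I(u)\ge\Psi(u)\ge-\varepsilon_n(\Theta+\frac14)$, which proves (8.6).

**The data.** It remains to write $\mathcal I$ in the form (2.3). The functional $\Psi$ is a linear combination of averages of $u$ over the flat sets $x_0(z)+\mathcal B$. Its coefficients sum to zero, and their absolute values sum to $O_*(\tau)$.

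Compare each of these averages with the average over the box $\mathcal B+[0,\ell^2]e_2$. The two underlying measures are products, and they differ only in their $x_2$ and $x_1$ factors. Change these factors one at a time and integrate by parts in the corresponding variable. Each change is then the integral of $\nabla u$ against a field of size $O(\ell^{-2(d-1)})$. Hence
$$\Psi(u)=\int\mathbf V\cdot\nabla u,\qquad\|\mathbf V\|_\infty=O_*(\ell^2),$$
where $\mathbf V$ is explicit and piecewise affine on polynomially many boxes.

Return to the original coordinates, and let $\hat{\mathbf V}$ be the field that represents $\Psi$ there. Up to an explicit additive constant, $\mathcal I$ is the functional (2.3) with
$$\alpha=\beta=1,\qquad u_0=u_*+b(\cdot,y_0),\qquad q_0=\nabla u_0-\hat{\mathbf V}.$$
These data are bounded independently of $G$. They have polynomially bounded derivatives away from polynomially many smooth hypersurfaces of bounded geometry. Sampling them on a grid of mesh $1/N$, with $N$ polynomial in $n$, therefore approximates them in $L^2$ to any prescribed inverse polynomial accuracy. The additive constant can be computed to such accuracy by Riemann sums.

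The value of (2.3) is half a squared distance, so it is Lipschitz in the data on bounded subsets of $L^2$. Since $1/\varepsilon_n$ is polynomially bounded, we can take $N$ so large that the value of the sampled problem, known within $1/N$, determines $\inf\mathcal I$ within $\varepsilon_n/10$. By (8.6), this determines $\operatorname{mc}(G)$ with error less than $1/2$, hence exactly. □
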